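\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\argmin}{\mathop{\arg\min}}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathcal{E}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\KL}{\operatorname{KL}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Sharp Rates of Accelerated Mirror Descent\\ via a Dual Heavy-ball Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nesterov's accelerated gradient method converges linearly on strongly convex functions even when it does not use the modulus. We determine what happens for accelerated mirror descent. Its high-resolution ODE is a heavy-ball equation in the dual space: the mirror map gives the potential, the gradient correction gives a constant friction, and the objective gives only the mass. As a result, the mirror map decides the rate. With condition number $\kappa$, the worst-case error is of order $\min\{k^{-2},\kappa k^{-3}\}$. With unconstrained Euclidean gradient steps this holds for the last iterate, and it improves to $o(k^{-4})$ if the mirror map is subdifferentiable at the solution. With the entropy on the simplex, every instance converges either linearly or at the exact order $k^{-4}$, according to whether strict complementarity holds. Finally, Nesterov's accelerated cubic Newton method, started at any point near a nondegenerate minimizer and different from it, converges at the exact order $k^{-8}$.
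\end{abstract}

\noindent\textbf{Keywords:} Accelerated mirror descent $\cdot$ High-resolution ODEs $\cdot$ Heavy-ball method $\cdot$ Last-iterate convergence

\section{Introduction}
Accelerated methods are commonly run with the parameters designed for general convex functions, although the objective often grows quadratically around its minimizer. The worst-case theory of the convex class does not say how fast they converge in this situation.

We study the problem
\[
\min_{x\in C}f(x),
\]
with $C$ closed and convex, and $f$ convex and $L$-smooth. Given a $\sigma$-strongly convex mirror map $\varphi$ and a step size $s$, the accelerated mirror descent of Nesterov \cite{nesterov05} starts from $y_0=x_0=\nabla\varphi^*(z_0)$ and iterates
\begin{equation}\label{eq:amd}
\begin{split}
x_k&=\frac{k}{k+2}y_k+\frac{2}{k+2}\nabla\varphi^*(z_k),\\
y_{k+1}&\in\argmin_{y\in C}\left\{s\inner{\nabla f(x_k),y}+\frac12\norm{y-x_k}^2\right\},\\
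z_{k+1}&=z_k-\frac{(k+1)\sigma s}{2}\nabla f(x_k).
\end{split}
\end{equation}
For $s\leqslant1/L$ it guarantees $f(y_k)-f(x^*)=O(k^{-2})$. In the unconstrained Euclidean case it reduces to the accelerated gradient method.

Continuous limits of accelerated methods were studied by Su et al.\ \cite{su16}, Krichene et al.\ \cite{krichene15} and Wibisono et al.\ \cite{wibisono16}. Shi et al.\ \cite{shi22} kept a gradient correction of order $\sqrt s$ in the limit. Yuan and Zhang \cite{yuan23} carried this refinement over to \eqref{eq:amd} and obtained the high-resolution ODE
\begin{equation}\label{eq:ode}
\dot Z=-\frac{\sigma t}{2}\nabla f(X),\qquad
\nabla\varphi^*(Z)=X+\frac t2\dot X+\frac t2\sqrt s\,\nabla f(X).
\end{equation}
They proved that the smallest squared gradient norm, or gradient mapping, among the first $k$ iterates is $o(k^{-3})$. They also gave an analogue for higher-order methods.

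The gradient correction matters most for strongly convex functions. The low-resolution ODE converges only polynomially on a quadratic \cite{su16}. Yet the accelerated gradient method converges linearly without knowing the modulus, as Li, Shi and Yuan \cite{li24} and Bao, Chen and Li \cite{bao23} proved. Since \eqref{eq:ode} contains the same correction, one might expect the same for \eqref{eq:amd}. We show that this is false, and we find the true rates.

To our knowledge, earlier results leave this question open. Linearly convergent accelerated mirror methods such as \cite{chen26} use a strong convexity parameter in their updates. The optimal gradient-norm methods of \cite{kim23,pelleriti26} are different algorithms. Du \cite{du26} proved that the inverse cubic gradient bound is sharp for the Euclidean method, using convex instances whose dimension grows with $k$. The closest work is that of Azizian et al.\ \cite{azizian22}, who showed that the rates of \emph{non-accelerated} Bregman methods depend on the behavior of the mirror map at the solution. Unlike those methods, \eqref{eq:amd} takes a full projected gradient step in every iteration, and that step alone would converge linearly.

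\subsection{Overview of contributions}
\begin{itemize}
\item In Section \ref{sec:2} we rewrite \eqref{eq:ode} as a heavy-ball equation for the dual variable. The objective appears only in the kinetic energy.
\item In Sections \ref{sec:31} and \ref{sec:32} we show that, with unconstrained Euclidean gradient steps, the worst-case error of the last iterate is of order $\min\{k^{-2},\kappa k^{-3}\}$. If $\partial\varphi(x^*)\neq\emptyset$, which is assumed in \cite{yuan23}, then the error and the squared gradient norm of the last iterate are $o(k^{-4})$. The exponent $4$ is sharp. For each exponent between $3$ and $4$ we give a necessary and sufficient condition, which involves only $\varphi$ and $x^*$.
\item In Section \ref{sec:33} we obtain sharp best-iterate rates for arbitrary constraints and norms. For the entropy on the simplex we classify all instances: the last iterate converges linearly under strict complementarity, and at the exact order $k^{-4}$ otherwise.
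\item In Section \ref{sec:34} we treat the method of order $p\geqslant3$. Started near a nondegenerate minimizer, it has the exact rate $k^{-2(p-1)^2/(p-2)}$, although the step that it accelerates converges superlinearly. For Nesterov's accelerated cubic Newton method \cite{nesterov08} the rate is $k^{-8}$.
\end{itemize}

\subsection{Notations}
The space $E$ is finite-dimensional with norm $\norm{\cdot}$, and its dual $E^*$ has norm $\norm{\cdot}_*$. We write $\alpha_k\asymp\beta_k$ if $\alpha_k/\beta_k$ lies between two positive constants for all large $k$.

Outside Section \ref{sec:34} we make the following assumptions. The function $f$ is convex, its gradient is $L$-Lipschitz, and for some $x^*\in C$ and $0<\mu\leqslant L$,
\begin{equation}\label{eq:growth}
f(x)-f(x^*)\geqslant\frac\mu2\norm{x-x^*}^2,\qquad x\in C.
\end{equation}
This is weaker than $\mu$-strong convexity. We put $\kappa=1/(\mu s)$, which is $L/\mu$ for $s=1/L$. The function $\varphi:E\to(-\infty,+\infty]$ is closed and $\sigma$-strongly convex, with $x^*\in\dom\varphi\subset C$. We define
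\[
\Psi(z)=\varphi^*(z)-\inner{z,x^*}+\varphi(x^*),\qquad D=\Psi(z_0).
\]
This is the Fenchel coupling of \cite{mertikopoulos16}. It is convex, its infimum is $0$, and $\nabla\Psi=\nabla\varphi^*-x^*$ is $\sigma^{-1}$-Lipschitz. With $v=\nabla\varphi^*(z)$, it equals the Bregman divergence
\[
\Psi(z)=\varphi(x^*)-\varphi(v)-\inner{z,x^*-v}=D_\varphi(x^*,v).
\]
The infimum is attained if and only if $\partial\varphi(x^*)\neq\emptyset$.

\section{The Dual Heavy-ball Equation}\label{sec:2}
Momentum methods have well-known Hamiltonian descriptions, with $f$ as the potential and $\varphi^*$ as the kinetic energy \cite{wibisono16,diakonikolas21}. We exchange these two roles. The gradient correction then becomes the constant friction of Polyak's heavy ball \cite{polyak64}.

\begin{theorem}\label{thm:1}
Let $C=E$ be Euclidean and let $(X,Z)$ solve \eqref{eq:ode}. Put
\[
P=\frac t2(X-x^*),\qquad K_t(P)=\frac{\sigma t^2}{4}\left[f\left(x^*+\frac{2P}{t}\right)-f(x^*)\right].
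\]
Then
\begin{equation}\label{eq:ham}
\dot Z=-\nabla K_t(P),\qquad \dot P+\frac Pt=\nabla\Psi(Z)+\frac{\sqrt s}{\sigma}\dot Z.
\end{equation}
If $f$ is quadratic with Hessian $H$, then
\[
H^{-1}\left(\ddot Z+\frac1t\dot Z\right)+\sqrt s\,\dot Z+\sigma\nabla\Psi(Z)=0,
\]
and the iterates of \eqref{eq:amd} satisfy, with $z_{-1}=z_0$,
\begin{equation}\label{eq:hb}
z_{k+1}=z_k+\frac{k+1}{k+2}\Big[(I-sH)(z_k-z_{k-1})-\sigma sH\nabla\Psi(z_k)\Big].
\end{equation}
\end{theorem}
\begin{proof}
We have $\nabla K_t(P)=\frac{\sigma t}{2}\nabla f(X)$ and $\dot P+P/t=X-x^*+\frac t2\dot X$, so \eqref{eq:ode} gives \eqref{eq:ham}. For a quadratic, substitute $P=-(\sigma H)^{-1}\dot Z$. In discrete time,
\[
z_{k+1}-z_k=-\frac{(k+1)\sigma s}{2}H(x_k-x^*),\qquad
(k+2)(x_k-x^*)=k(I-sH)(x_{k-1}-x^*)+2\nabla\Psi(z_k).
\]
Eliminating $x_k$ and $x_{k-1}$ gives \eqref{eq:hb}.
\end{proof}

Our assumptions give $\frac{\sigma\mu}{2}\norm P^2\leqslant K_t(P)\leqslant\frac{\sigma L}{2}\norm P^2$, so the mass of the ball stays bounded. This suggests that for large $t$ the ball follows the gradient flow $\sqrt s\dot Z=-\sigma\nabla\Psi(Z)$, which depends on $f$ only through $x^*$. Since $\Psi$ need not be strongly convex, this flow can be slow. We use this picture only as a guide. The results below are proved directly for the algorithms, and $f$ need not be quadratic.

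\section{Accelerated Mirror Descent}\label{sec:3}
\subsection{The discrete cases with $C=E$ and Euclidean norm}\label{sec:31}
Here $y_{k+1}=x_k-s\nabla f(x_k)$, while $\varphi$ is arbitrary and may take the value $+\infty$. We use the Lyapunov function given by $\E(0)=D$ and
\begin{equation}\label{eq:energy1}
\E(k)=\frac{k(k+1)\sigma s}{4}\left[f(x_{k-1})-f(x^*)-\frac s2\norm{\nabla f(x_{k-1})}^2\right]+\Psi(z_k).
\end{equation}
The bracket is familiar from the analysis of the optimized gradient method \cite{daspremont21}. The first term is the kinetic energy of the dual ball. The classical $O(k^{-2})$ proof bounds it by the total energy. The main point of the next theorem is that, at \emph{every} iteration, it is at most a fraction $O(\kappa/k)$ of the total energy at time $k/2$.

\begin{theorem}\label{thm:2}
Let $C=E$ be Euclidean and $0<s\leqslant1/L$. Then $\E(k)$ is nonnegative and nonincreasing. There is an absolute constant $c$ such that, for all $k\geqslant1$ and $z\in E^*$,
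\begin{align}
f(y_k)-f(x^*)&\leqslant\frac{c}{\sigma sk^2}\min\left\{1,\frac\kappa k\right\}\E\left(\left\lceil k/2\right\rceil\right),\label{eq:backward}\\
\sum_{i=0}^{k-1}\E(i)&\leqslant c\left[k\Psi(z)+\frac{\norm{z-z_0}^2}{\sigma}+\kappa^2D\right].\label{eq:forward}
\end{align}
\end{theorem}
The proof is given in \ref{app:2}. For \eqref{eq:forward} we track the distance to a fixed point, as Alvarez \cite{alvarez00} did for the heavy ball. For \eqref{eq:backward} we compare with the last dual iterate. Comparisons with late iterates also appear in the analysis of subgradient methods \cite{shamir13}. In our case the argument needs the exact friction constant, since losing a constant factor would change the exponent.

\begin{corollary}\label{cor:1}
Under the assumptions of Theorem \ref{thm:2},
\[
\frac{1}{2L}\norm{\nabla f(y_k)}^2\leqslant f(y_k)-f(x^*)\leqslant\frac{cD}{\sigma s}\min\left\{\frac1{k^2},\frac{\kappa}{k^3}\right\},
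\]
and $f(y_k)-f(x^*)=o(k^{-3})$. If $\partial\varphi(x^*)\neq\emptyset$, then $f(y_k)-f(x^*)=o(k^{-4})$.
\end{corollary}
\begin{proof}
The first inequality holds by smoothness, and the second by $\E(k)\leqslant D$. Since $\inf\Psi=0$, \eqref{eq:forward} gives $\E(k)\to0$. Taking $z\in\partial\varphi(x^*)$ gives $\sum_k\E(k)<\infty$, and so $\E(k)=o(1/k)$ by monotonicity. Now apply \eqref{eq:backward}.
\end{proof}

Between these two exponents the rate can be characterized exactly.

\begin{theorem}\label{thm:3}
Let $C=E$ be Euclidean, $0<s<1/L$ and $0<\gamma<1$. The following are equivalent.
\begin{enumerate}
\item[(a)] $f(y_k)-f(x^*)=O\big(k^{-2-\frac{2}{2-\gamma}}\big)$.
\item[(b)] There is $c>0$ such that $\varphi(x^*)-\varphi(x)\leqslant c\norm{x-x^*}^\gamma$ for all $x\in E$.
\end{enumerate}
\end{theorem}
The proof is given in \ref{app:3}. Thus, if one objective and one starting point give the rate (a), then so do all starting points and all admissible objectives with the same minimizer. The theorem resembles the converse results of regularization theory \cite{neubauer97}.

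\subsection{Lower bounds}\label{sec:32}
A single quadratic in one variable shows that the preceding bounds are sharp.

\begin{theorem}\label{thm:4}
Let $E=\mathbb R$, $f(x)=\frac\mu2x^2$, $\kappa\geqslant2$ and $z_0=0$.
\begin{enumerate}
\item[(a)] For each $k\geqslant\sqrt\kappa$ there is a mirror map with $D>0$ and
\[
\min_{1\leqslant i\leqslant k}f(y_i)-f(x^*)\geqslant\frac{D}{48\sigma s}\min\left\{\frac1{k^2},\frac\kappa{k^3}\right\}.
\]
\item[(b)] Let $u_k>0$ satisfy $(1-\frac1{2\kappa})u_k\leqslant u_{k+1}\leqslant u_k$ and $\sum_ku_k^2<\infty$. There is a mirror map with
\[
f(y_k)-f(x^*)\asymp|f'(x_k)|^2\asymp\frac{u_k^2}{k^2}.
\]
If $\sum_ku_k<\infty$, it satisfies $\partial\varphi(x^*)\neq\emptyset$.
\end{enumerate}
In both cases $\dom\varphi$ is a compact interval, and the choices $C=\mathbb R$ and $C=\dom\varphi$ give the same iterates.
\end{theorem}
The proof is given in \ref{app:4}. By (a), strong convexity does not improve the order $k^{-2}$ before $k$ reaches $\kappa$. In (b), take
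\[
u_k=\frac{1}{\sqrt{k+k_0}\,\log(k+k_0)}\qquad\text{or}\qquad u_k=\frac{1}{(k+k_0)\log^2(k+k_0)}
\]
with $k_0$ large. This shows that the exponents $3$ and $4$ in Corollary \ref{cor:1} are sharp for fixed instances. The first choice also shows that the exponent in the gradient bound of \cite{yuan23} is sharp.

\subsection{The general discrete cases}\label{sec:33}
Now $C$ and the norm are arbitrary. We say that $\varphi$ has \emph{order $\gamma\in(0,2]$ at $x^*$} if, for some $c>0$,
\begin{equation}\label{eq:order}
\Psi(z)\leqslant c\norm{\nabla\Psi(z)}^\gamma\quad\text{whenever $\norm{\nabla\Psi(z)}$ is small enough.}
\end{equation}
In primal terms this says $D_\varphi(x^*,v)\leqslant c\norm{v-x^*}^\gamma$, which is essentially the Legendre exponent condition of \cite{azizian22}. For the dual ball it is a {\L}ojasiewicz inequality.

\begin{theorem}\label{thm:5}
Let $0<s<1/L$. Then
\[
\min_{1\leqslant i\leqslant k}f(y_i)-f(x^*)\leqslant\frac{D}{\sigma s}\min\left\{\frac4{k^2},\frac{384\kappa}{(1-Ls)k^3}\right\}.
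\]
If \eqref{eq:order} holds with $\gamma=2$, then $f(y_k)-f(x^*)$ converges to zero linearly. If it holds with $\gamma<2$, then
\[
\min_{1\leqslant i\leqslant k}f(y_i)-f(x^*)=O\big(k^{-2-\frac2{2-\gamma}}\big),
\]
and this exponent is sharp for every $\gamma\in(0,2)$.
\end{theorem}
The proof is given in \ref{app:5}. The first bound is a short consequence of the dissipation inequality of \cite{yuan23}, and Theorem \ref{thm:4}(a) matches it.

The case $\gamma=2$ includes a polyhedron $C$ with a mirror map whose gradient is Lipschitz on $C$. Indeed, for $v$ near $x^*$, every normal to $C$ at $v$ is orthogonal to $v-x^*$. Curved constraints behave differently, even with a Euclidean mirror map. Let $C$ be the Euclidean unit ball and $f(x)=-\inner{e,x}$ with $\norm e=1$, so that \eqref{eq:growth} holds with $x^*=e$ and $\mu=1$. Let $z_0=0$ and $\varphi=\frac12\norm{\cdot-x_0}^2$ on $C$, where $x_0\in C$ is nonzero and orthogonal to $e$. Then
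\[
\inner{y_{k+1},x_0}\geqslant\frac{2\inner{\nabla\varphi^*(z_k),x_0}}{(k+2)(1+s)}\asymp k^{-3},
\]
so the error is at least of order $k^{-6}$.

For the entropy we can describe the last iterate on every instance. Recall that \emph{strict complementarity} holds at a minimizer $x^*$ on the simplex if $\partial_if(x^*)>\min_j\partial_jf(x^*)$ whenever $x^*(i)=0$.

\begin{theorem}\label{thm:6}
Let $C$ be the probability simplex with any norm, let $\varphi(x)=\sum_ix(i)\log x(i)$ on $C$, and let $0<s<1/L$. For every $f$ satisfying our assumptions and every $z_0$, the following hold.
\begin{enumerate}
\item[(a)] Under strict complementarity, $f(y_k)-f(x^*)$ converges to zero linearly.
\item[(b)] Otherwise, $f(y_k)-f(x^*)\asymp k^{-4}$ and $\norm{y_k-x^*}\asymp k^{-2}$.
\end{enumerate}
\end{theorem}
The proof is given in \ref{app:6}. Case (b) includes every consistent least-squares problem on the simplex whose solution is unique and has a zero coordinate. There $\nabla f(x^*)=0$, and \eqref{eq:growth} follows from Hoffman's bound \cite{hoffman52}.

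The obstruction in (b) is not special to the parameters of \eqref{eq:amd}. Consider any scheme
\[
x_k=(1-\tau_k)y_k+\tau_kv_k,\qquad v_{k+1}(i)\propto v_k(i)e^{-a_k\partial_if(x_k)},\qquad v_0>0,
\]
with arbitrary $y_k\in C$, $0\leqslant a_k=O(k)$, $\tau_k\in[0,1]$ and $\limsup_kk\tau_k>0$. If the index $i$ violates strict complementarity, then $v_{k+1}(i)\geqslant v_k(i)\exp(-O(k\norm{x_k-x^*}))$. So $\norm{x_k-x^*}=o(k^{-2})$ would give $v_k(i)\geqslant k^{-o(1)}$, which contradicts $x_k(i)\geqslant\tau_kv_k(i)$. Hence $\limsup_kk^2\norm{x_k-x^*}>0$ for every such scheme.

\subsection{Higher-order mirror descent}\label{sec:34}
Let $C=E$ be Euclidean, let $p\geqslant3$ be an integer, and write $k^{(p)}=k(k+1)\cdots(k+p-1)$. We take the usual mirror map $\varphi(x)=\frac1p\norm{x-x_0}^p$. It satisfies $D_\varphi(x,y)\geqslant\frac\sigma p\norm{x-y}^p$ with $\sigma=2^{2-p}$ \cite{nesterov08}. Starting from $y_0=x_0$ and $z_0=0$, the method of \cite{wibisono16,yuan23} is
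\begin{equation}\label{eq:high}
x_k=\frac{k}{k+p}y_k+\frac{p}{k+p}\nabla\varphi^*(z_k),\qquad
z_{k+1}=z_k-Bp(k+1)^{(p-1)}\nabla f(y_{k+1}).
\end{equation}
We assume that, for some $M,M'>0$, the point $y_{k+1}$ satisfies
\begin{equation}\label{eq:step}
\inner{\nabla f(y_{k+1}),x_k-y_{k+1}}\geqslant M\norm{\nabla f(y_{k+1})}^{\frac p{p-1}},\qquad
\norm{\nabla f(y_{k+1})}\geqslant M'\norm{y_{k+1}-x_k}^{p-1}.
\end{equation}
The range of $B$ allowed in \cite{yuan23} is $0<B\leqslant B_p:=\dfrac{\sigma M^{p-1}}{p(p-1)^{p-1}}$.

The standard step satisfies \eqref{eq:step}. Let $\nabla^{p-1}f$ be $L$-Lipschitz and $\nu>1$. Let $y_{k+1}$ minimize the Taylor polynomial of degree $p-1$ at $x_k$ plus $\frac{\nu L}{p!}\norm{y-x_k}^p$. With $r=\norm{y_{k+1}-x_k}$, the optimality condition gives
\begin{equation}\label{eq:taylor}
\norm{\nabla f(y_{k+1})-\frac{\nu L}{(p-1)!}r^{p-2}(x_k-y_{k+1})}\leqslant\frac{L}{(p-1)!}r^{p-1},
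\end{equation}
and both parts of \eqref{eq:step} follow. \emph{Nesterov's accelerated cubic Newton method} \cite{nesterov08} is the case $p=3$, $\nu=2$, $M=\sqrt{2/(3L)}$ and $B=B_3=1/(36L)$, except that its first iteration uses $\nu=1$ and sets $z_1=0$.

\begin{theorem}\label{thm:7}
Let $f$ be convex and twice continuously differentiable, with a minimizer $x^*\neq x_0$ at which $\nabla^2f(x^*)$ is positive definite. Consider \eqref{eq:high} and \eqref{eq:step} with $0<B\leqslant B_p$, or Nesterov's accelerated cubic Newton method. Then one of the following holds.
\begin{enumerate}
\item[(a)] $f(y_k)-f(x^*)\asymp\norm{\nabla f(y_k)}^2\asymp k^{-\frac{2(p-1)^2}{p-2}}$.
\item[(b)] $\norm{y_k-x^*}\leqslant\exp(-c(p-1)^k)$ for some $c>0$ and all large $k$.
\end{enumerate}
Suppose further that $p\geqslant4$, or that $p=3$ and $B\leqslant\frac34B_3$, or that the method is Nesterov's. Then there is $R_0>0$ such that (a) holds whenever $0<\norm{x_0-x^*}<R_0$.
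\end{theorem}
The proof is given in \ref{app:7}. The accelerated cubic Newton method therefore has error $O(k^{-8})$ from every starting point, compared with the general guarantee $O(k^{-3})$. Near the solution, where the plain cubic Newton method converges quadratically, its error is exactly of order $k^{-8}$. This is consistent with experiments in which accelerated second-order methods lose to Newton's method \cite{carmon22}.

\section{Discussion}
We have read the high-resolution ODE of accelerated mirror descent as a heavy-ball equation for the conjugate of the mirror map, and used this to find sharp rates under quadratic growth. The linear convergence of the accelerated gradient method rests on the curvature of the Euclidean dual potential as well as on that of the objective. It can be lost with the entropy, with a curved constraint, or with a higher-order step.

Several questions remain. For general constraints and norms, Theorem \ref{thm:5} bounds the best iterate, and we do not know whether the last iterate obeys the same bounds. Our absolute constant in Theorem \ref{thm:2} is very large. We have not described the distant starting points, if any, for which Theorem \ref{thm:7}(b) occurs. Finally, our lower bounds concern the stated algorithms, and they do not cover restarted variants.

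\appendix
\section{The Proofs in Section \ref{sec:3}}
\subsection{Preparations}
Replacing $f,\varphi,z$ by $sf,\varphi/\sigma,z/\sigma$ does not change $x_k$ or $y_k$. In \ref{app:2}--\ref{app:6} we therefore take $s=\sigma=1$. The objective is then $\ell$-smooth with $\ell=Ls\leqslant1$, and its growth constant is $1/\kappa\leqslant1$. Put
\[
a_k=\frac{k+1}2,\quad A_k=\frac{k(k+1)}4,\quad g_k=\nabla f(x_k),\quad v_k=\nabla\varphi^*(z_k),
\]
\[
u_k=v_k-x^*=\nabla\Psi(z_k),\quad w_k=z_k-z_{k+1}=a_kg_k,\quad P_k=\frac k2(y_k-x^*).
\]
Then $A_{k+1}=A_k+a_k$, $a_k^2\leqslant A_{k+1}\leqslant2a_k^2$, and
\begin{equation}\label{eq:basic}
A_{k+1}x_k=A_ky_k+a_kv_k,\qquad u_k+P_k=\frac{k+2}{2}(x_k-x^*).
\end{equation}
Strong convexity of $\varphi$ gives, in any norm,
\begin{equation}\label{eq:dual}
\Psi(z_k)-\Psi(z_{k+1})\geqslant\inner{w_k,u_{k+1}}+\frac12\norm{u_k-u_{k+1}}^2.
\end{equation}
We also need two standard recurrences; see for instance \cite{attouch09}.

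\begin{lemma}\label{lem:1}
Let $\theta>1$ and $c>0$.
\begin{enumerate}
\item[(a)] If $e_k\geqslant0$ is nonincreasing and $e_{k+1}^\theta\leqslant c(e_{k-1}-e_{k+1})$ for large $k$, then $e_k=O(k^{-1/(\theta-1)})$.
\item[(b)] If $e_k\to0$, and $e_k>0$ and $e_{k+1}\geqslant e_k-ce_k^\theta$ for large $k$, then $k^{-1/(\theta-1)}=O(e_k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a) we may assume $e_k>0$. If $e_{k+1}\leqslant e_{k-1}/2$, then $e_{k+1}^{1-\theta}-e_{k-1}^{1-\theta}\geqslant(2^{\theta-1}-1)e_1^{1-\theta}$. Otherwise this difference is at least $(\theta-1)e_{k-1}^{-\theta}(e_{k-1}-e_{k+1})\geqslant(\theta-1)2^{-\theta}/c$. So $e_k^{1-\theta}$ grows at least linearly. In (b), $e_{k+1}^{1-\theta}\leqslant e_k^{1-\theta}(1-ce_k^{\theta-1})^{1-\theta}\leqslant e_k^{1-\theta}+O(1)$.
\end{proof}

\subsection{The Proof of Theorem \ref{thm:2}}\label{app:2}
Let $f_k^+=f(x_k)-f(x^*)-\frac12\norm{g_k}^2$, so that $f_k^+\geqslant f(y_{k+1})-f(x^*)\geqslant0$. Put $K_0=0$ and $K_{k+1}=A_{k+1}f_k^+$. Then $\E(k)=K_k+\Psi(z_k)$.

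\medskip\noindent\textit{Step 1: The dissipation.} A $1$-smooth convex function satisfies
\[
f(x)\geqslant f(x_k)+\inner{g_k,x-x_k}+\frac12\norm{\nabla f(x)-g_k}^2.
\]
For $x=x_{k-1}$ and $x=x^*$ this reads
\[
f_k^+-f_{k-1}^+\leqslant\inner{g_k,y_{k+1}-y_k},\qquad f_k^+\leqslant\inner{g_k,y_{k+1}-x^*}.
\]
Add these with weights $A_k$ and $a_k$; the first is not needed for $k=0$. By \eqref{eq:basic},
\[
K_{k+1}-K_k\leqslant\inner{w_k,u_k}-A_{k+1}\norm{g_k}^2\leqslant\inner{w_k,u_k}-\norm{w_k}^2.
\]
With $\delta_k=u_k-u_{k+1}$, inequality \eqref{eq:dual} now gives
\begin{equation}\label{eq:diss}
\E(k)-\E(k+1)\geqslant\norm{w_k}^2-\inner{w_k,\delta_k}+\frac12\norm{\delta_k}^2
\geqslant\max\left\{\frac12\norm{w_k}^2,\norm{w_k-\frac{\delta_k}2}^2\right\}.
\end{equation}
So $\E$ is nonincreasing. The second term in the maximum and the Cauchy--Schwarz inequality give, for $n<N$,
\begin{equation}\label{eq:travel}
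\norm{z_n-z_N}\leqslant\sqrt{(N-n)(\E(n)-\E(N))}+\frac12\norm{u_n-u_N}.
\end{equation}

\medskip\noindent\textit{Step 2: Summing the momentum equation.} Growth and convexity give $\norm{x_k-x^*}\leqslant2\kappa\norm{g_k}$ and $f_k^+\leqslant2\kappa\norm{g_k}^2$. Also $\norm{y_{k+1}-x^*}\leqslant\norm{x_k-x^*}$. Hence, with $w_{-1}=0$,
\begin{equation}\label{eq:mass}
\norm{P_{k+1}}\leqslant2\kappa\norm{w_k},\qquad K_{k+1}\leqslant4\kappa\norm{w_k}^2,\qquad
\norm{u_k}\leqslant4\kappa\norm{w_k}+2\kappa\norm{w_{k-1}}.
\end{equation}
Since $P_{k+1}+w_k=a_k(x_k-x^*)$, identity \eqref{eq:basic} gives the discrete form of \eqref{eq:ham}:
\[
u_k=w_k+P_{k+1}-P_k+\frac12(x_k-x^*).
\]
Fix $z$ and put $\zeta_k=z_k-z$. By convexity, $\Psi(z_k)-\Psi(z)\leqslant\inner{u_k,\zeta_k}$. Moreover,
\begin{align*}
\inner{w_k,\zeta_k}&=\tfrac12\norm{\zeta_k}^2-\tfrac12\norm{\zeta_{k+1}}^2+\tfrac12\norm{w_k}^2,\\
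\inner{P_{k+1}-P_k,\zeta_k}&=\inner{P_{k+1},\zeta_{k+1}}-\inner{P_k,\zeta_k}+\inner{P_{k+1},w_k}.
\end{align*}
Summing and using \eqref{eq:mass}, we obtain
\begin{equation}\label{eq:sum}
\begin{split}
\sum_{k=n}^{N-1}[\E(k)-\Psi(z)]\leqslant{}&\frac12\norm{\zeta_n}^2-\frac12\norm{\zeta_N}^2-\inner{P_n,\zeta_n}+\inner{P_N,\zeta_N}+K_n\\
&+7\kappa\sum_{k=n}^{N-1}\norm{w_k}^2+2\kappa\sum_{k=n}^{N-1}\frac{\norm{w_k}\norm{\zeta_k}}{k+1}.
\end{split}
\end{equation}

\medskip\noindent\textit{Step 3: Proof of \eqref{eq:forward}.} By \eqref{eq:diss}, $\sum_k\norm{w_k}^2\leqslant2D$. Hence $\norm{P_k}\leqslant3\kappa\sqrt D$ and $\sum_k\norm{w_k}/(k+1)\leqslant2\sqrt D$. Let $S=\max_{i\leqslant k}\norm{\zeta_i}$. For every $N\leqslant k$, \eqref{eq:sum} with $n=0$ gives
\[
\sum_{i<N}\E(i)+\frac12\norm{\zeta_N}^2\leqslant k\Psi(z)+\frac12\norm{\zeta_0}^2+14\kappa D+7\kappa\sqrt D\,S.
\]
Choosing $N$ with $\norm{\zeta_N}=S$ bounds $S^2$ by an absolute multiple of $k\Psi(z)+\norm{\zeta_0}^2+\kappa^2D$. Choosing $N=k$ then gives \eqref{eq:forward}.

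\medskip\noindent\textit{Step 4: Comparison with the last iterate.} Fix $N\geqslant1$ and take $z=z_N$. Put $b=\lceil\kappa\rceil$, $J=\lfloor N/(2b)\rfloor$ and
\[
h_j=\E(N-jb)-\Psi(z_N),\qquad0\leqslant j\leqslant J.
\]
The sequence $h_j$ is nondecreasing, and $h_0=K_N$. We claim that
\begin{equation}\label{eq:claim}
h_0+\cdots+h_{j-1}\leqslant\left(\frac j2+206\sqrt j\right)h_{j+1},\qquad1\leqslant j<J.
\end{equation}
Write $h=h_{j+1}$. By \eqref{eq:diss}, $\sum_{k=N-(j+1)b}^{N-1}\norm{w_k}^2\leqslant2h$. Call an index $i$ good if $\norm{w_{i-1}}^2+\norm{w_i}^2\leqslant4h/b$. By averaging, there are good indices
\[
n\in\{N-(j+1)b+1,\dots,N-jb\},\qquad n'\in\{N-b,\dots,N-1\}.
\]
At a good index, \eqref{eq:mass} gives $K_i\leqslant16h$, $\norm{P_i}\leqslant4\sqrt{bh}$ and $\norm{u_i}\leqslant12\sqrt{bh}$. As $\nabla\Psi$ is $1$-Lipschitz,
\[
\norm{u_N}\leqslant\norm{u_{n'}}+\norm{z_N-z_{n'}}\leqslant12\sqrt{bh}+\sqrt{2bh}\leqslant14\sqrt{bh}.
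\]
Therefore \eqref{eq:travel} gives
\[
\norm{\zeta_n}\leqslant(\sqrt{j+1}+13)\sqrt{bh}\leqslant(\sqrt j+14)\sqrt{bh}.
\]
Since $N-n\leqslant n$, the last term of \eqref{eq:sum} is at most $\frac{2\kappa}{n}\big(\sum_{k=n}^{N-1}\norm{w_k}\big)^2\leqslant4bh$. Also $\zeta_N=0$. So the right side of \eqref{eq:sum} is at most
\[
bh\left[\frac12(\sqrt j+14)^2+4(\sqrt j+14)+16+14+4\right]\leqslant bh\left(\frac j2+206\sqrt j\right).
\]
The terms on the left side are nonnegative and nonincreasing in $k$, so their sum is at least $b(h_0+\cdots+h_{j-1})$. This proves \eqref{eq:claim}.

\medskip\noindent\textit{Step 5: Proof of \eqref{eq:backward}.} Let $\beta_j=j+j^{3/4}$. Then
\[
\sum_{i<j}\beta_i=\frac{j^2}2+\frac47j^{7/4}+O(j),\qquad
\left(\frac j2+206\sqrt j\right)\beta_{j+1}=\frac{j^2}2+\frac12j^{7/4}+O(j^{3/2}).
\]
So there is an absolute integer $j_0\geqslant1$ such that the first quantity exceeds the second for all $j\geqslant j_0$. The inequality $h_j\geqslant h_0\beta_j/\beta_{j_0}$ holds for $j\leqslant\min\{j_0,J\}$ by monotonicity. By \eqref{eq:claim} and induction it holds for all $j\leqslant J$. If $J\geqslant1$, then $J\geqslant N/(8\kappa)$, and so
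\[
K_N\leqslant\frac{\beta_{j_0}h_J}{J}\leqslant\frac{8\beta_{j_0}\kappa}{N}\E(\lceil N/2\rceil).
\]
We always have $K_N\leqslant\E(\lceil N/2\rceil)$. This also covers the case $J=0$, where $N<4\kappa$. Finally, $f(y_N)-f(x^*)\leqslant4K_N/N^2$. \qed

\subsection{The Proof of Theorem \ref{thm:3}}\label{app:3}
Put $\beta=\gamma/(2-\gamma)\in(0,1)$, so that the rate in (a) is $k^{-3-\beta}$.

\medskip\noindent\textit{Step 1: (b) implies (a).} Let $v$ minimize $\varphi+\frac k2\norm{\cdot-x^*}^2$, and put $r=\norm{v-x^*}$. Then $z=k(x^*-v)\in\partial\varphi(v)$, and
\[
\Psi(z)+\frac{\norm z^2}{2k}=\varphi(x^*)-\varphi(v)-\frac k2r^2\leqslant cr^\gamma-\frac k2r^2\leqslant O(k^{-\beta}).
\]
Thus $\E(k)=O(k^{-\beta})$ by \eqref{eq:forward}, and \eqref{eq:backward} gives (a).

\medskip\noindent\textit{Step 2: (a) implies (b).} By growth and $\norm{y_{k+1}-x^*}\geqslant(1-\ell)\norm{x_k-x^*}$, both $y_k-x^*$ and $x_k-x^*$ are $O(k^{-(3+\beta)/2})$. Hence $u_k$ and $w_k$ are $O(k^{-(1+\beta)/2})$, and $z_k=O(k^{(1-\beta)/2})$. Since $z_k\in\partial\varphi(v_k)$,
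\[
\varphi(v_{2n})-\varphi(v_n)\leqslant\inner{z_{2n},u_{2n}-u_n}=O(n^{-\beta}).
\]
Sum this over $n=k,2k,4k,\dots$. Lower semicontinuity gives $\varphi(x^*)-\varphi(v_k)\leqslant O(k^{-\beta})$. For $r=\norm{x-x^*}$ we also have $\varphi(v_k)-\varphi(x)\leqslant\norm{z_k}(\norm{u_k}+r)$. Therefore
\[
\varphi(x^*)-\varphi(x)\leqslant O\big(k^{-\beta}+k^{(1-\beta)/2}r\big)\qquad\text{for all }k\geqslant1.
\]
For $0<r\leqslant1$, the choice $k=\lceil r^{-2/(1+\beta)}\rceil$ gives $O(r^{2\beta/(1+\beta)})=O(r^\gamma)$. For $r>1$, (b) holds because $\varphi$ is bounded below. \qed

\subsection{The Proof of Theorem \ref{thm:4}}\label{app:4}
Put $m=1/\kappa\leqslant\frac12$. By \eqref{eq:hb}, with $w_{-1}=0$,
\begin{equation}\label{eq:scalar}
w_k=\frac{k+1}{k+2}\big[(1-m)w_{k-1}+mu_k\big],\qquad f(y_k)=\frac{2(1-m)^2w_{k-1}^2}{mk^2}\quad(k\geqslant1).
\end{equation}
We prescribe $u_k$, define $w_k$ by \eqref{eq:scalar}, and set $z_k=-\sum_{i<k}w_i$. We then choose $\varphi$ with $\nabla\varphi^*(z_k)=u_k$ and $\dom\varphi=[0,u_0]$. By induction these sequences are the true iterates. The step $y_{k+1}=(1-m)x_k$ stays in $[0,u_0]$, so the choice of $C$ does not matter.

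\medskip\noindent\textit{Step 1: Part (a).} Take $u_i=1$ for $i\leqslant k$, put $\rho=1+\sum_{i<k}w_i$, and let $\varphi(x)=\frac12x^2-\rho x$ on $[0,1]$. Then $\nabla\varphi^*(z)=1$ for $z\geqslant z_k=1-\rho$, as required, and $D=\rho-\frac12$. Solving \eqref{eq:scalar} gives
\[
w_i=\frac{m}{i+2}\sum_{j=0}^i(j+1)(1-m)^{i-j}.
\]
Chebyshev's sum inequality gives $w_i\geqslant\frac12[1-(1-m)^{i+1}]$, and clearly $w_i\leqslant1-(1-m)^{i+1}$. Hence
\[
\tfrac14\min\{1,mi\}\leqslant w_{i-1}\leqslant\min\{1,mi\}.
\]
Put $\omega=\min\{1,mk\}$, so that $k\omega\geqslant1$. Then $D\leqslant\frac32k\omega$. For $1\leqslant i\leqslant k$ we have $w_{i-1}/i\geqslant\omega/(4k)$, and so
\[
f(y_i)\geqslant\frac{\kappa\omega^2}{32k^2}\geqslant\frac{\kappa\omega D}{48k^3}=\frac{D\min\{\kappa,k\}}{48k^3}.
\]

\medskip\noindent\textit{Step 2: Part (b).} Induction in \eqref{eq:scalar}, using $1-m\leqslant(1-m/2)^2$, gives $\frac m2u_k\leqslant w_k\leqslant2u_k$. In particular $0\leqslant u_k-u_{k+1}\leqslant z_k-z_{k+1}$. Let $\psi$ interpolate the points $(z_k,u_k)$ linearly. Extend it by $u_0$ to the right of $z_0$, and by $0$ to the left of $\lim_kz_k$ if this limit is finite. Then $\psi$ is nondecreasing and $1$-Lipschitz. Put $\Psi(z)=\int_{-\infty}^z\psi$, which is finite because
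\begin{equation}\label{eq:tail}
\Psi(z_k)\leqslant\sum_{i\geqslant k}u_iw_i\leqslant2\sum_{i\geqslant k}u_i^2.
\end{equation}
The function $\varphi=\Psi^*$ is $1$-strongly convex with domain $[0,u_0]$, and $\varphi(0)=0$. The rates follow from \eqref{eq:scalar} and $w_k\asymp u_k\asymp u_{k+1}$. If $\sum_ku_k<\infty$, then $\lim_kz_k$ is finite and belongs to $\partial\varphi(0)$. \qed

\subsection{The Proof of Theorem \ref{thm:5}}\label{app:5}
Here and in \ref{app:6} we use
\[
K_k=A_k[f(y_k)-f(x^*)],\qquad\E(k)=K_k+\Psi(z_k),\qquad r_k=\norm{y_{k+1}-x_k},\qquad d_k=a_kr_k.
\]

\noindent\textit{Step 1: The dissipation.} The following argument is that of \cite{yuan23}, written so that it does not require $\partial\varphi(x^*)\neq\emptyset$. By \eqref{eq:basic}, the point $x_k+\frac{a_k}{A_{k+1}}(u_{k+1}-u_k)$ lies in $C$. Comparing $y_{k+1}$ with it and using smoothness, we get
\[
A_{k+1}\left[f(y_{k+1})-f(x_k)+\frac{1-\ell}2r_k^2\right]\leqslant\inner{w_k,u_{k+1}-u_k}+\frac12\norm{u_{k+1}-u_k}^2.
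\]
Convexity gives $A_{k+1}[f(x_k)-f(x^*)]\leqslant K_k+\inner{w_k,u_k}$. Combining these with \eqref{eq:dual},
\begin{equation}\label{eq:diss2}
\E(k)-\E(k+1)\geqslant\frac{1-\ell}2d_k^2.
\end{equation}

\medskip\noindent\textit{Step 2: Bounds from quadratic growth.} The optimality condition for $y_{k+1}$ provides $q_k\in E^*$ with $\norm{q_k}_*=r_k$, $\inner{q_k,y_{k+1}-x_k}=r_k^2$ and
\begin{equation}\label{eq:opt}
\inner{g_k+q_k,x-y_{k+1}}\geqslant0,\qquad x\in C.
\end{equation}
Taking $x=x^*$ gives
\[
f(y_{k+1})-f(x^*)\leqslant\inner{\nabla f(y_{k+1}),y_{k+1}-x^*}\leqslant2r_k\norm{y_{k+1}-x^*}.
\]
By growth, $\norm{y_{k+1}-x^*}\leqslant4\kappa r_k$. With \eqref{eq:basic} we obtain
\begin{equation}\label{eq:mass2}
K_{k+1}\leqslant16\kappa d_k^2,\qquad a_k\norm{x_k-x^*}\leqslant5\kappa d_k,\qquad\norm{u_k}\leqslant10\kappa d_k+4\kappa d_{k-1}.
\end{equation}
Hence
\begin{equation}\label{eq:sumK}
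\sum_{i>n}K_i\leqslant\frac{32\kappa}{1-\ell}\E(n).
\end{equation}
Since $K_k\leqslant D$ and $\sum_{i=1}^kA_i\geqslant k^3/12$, the first bound of the theorem follows.

\medskip\noindent\textit{Step 3: Rates under \eqref{eq:order}.} We have $d_k\to0$, and so $u_k\to0$. By \eqref{eq:order}, \eqref{eq:mass2} and \eqref{eq:diss2},
\[
\E(k+1)^{2/\gamma}\leqslant\E(k)^{2/\gamma}=O(d_{k-1}^2+d_k^2)=O\big(\E(k-1)-\E(k+1)\big).
\]
For $\gamma=2$ this gives linear convergence. For $\gamma<2$, Lemma \ref{lem:1}(a) gives
\begin{equation}\label{eq:Erate}
\E(k)=O\big(k^{-\gamma/(2-\gamma)}\big),
\end{equation}
and \eqref{eq:sumK} with $n=\lfloor k/2\rfloor$ gives the stated rate.

For sharpness, take $u_k=(k+k_0)^{-1/(2-\gamma)}$ in Theorem \ref{thm:4}(b), with $k_0$ large. For $z\in[z_{k+1},z_k]$, \eqref{eq:tail} gives $\Psi(z)=O(u_k^\gamma)$, while $\Psi'(z)\geqslant u_k/2$. So this example satisfies \eqref{eq:order}. \qed

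\subsection{The Proof of Theorem \ref{thm:6}}\label{app:6}
After normalization, $\varphi$ is the entropy divided by some $\alpha>0$. Thus
\[
\Psi(z_k)=\frac1\alpha\KL(x^*\|v_k),\qquad v_{k+1}(i)\propto v_k(i)e^{-\alpha a_kg_k(i)}.
\]
Let $g^*=\nabla f(x^*)$ and $\lambda=\min_ig^*(i)$. Let $I$ be the support of $x^*$, on which $g^*(i)=\lambda$. Put
\[
J=\{i\notin I:g^*(i)=\lambda\},\qquad J'=\{i:g^*(i)>\lambda\},
\]
\[
\rho_k=\frac{\sum_{i\in J}v_k(i)}{\sum_{i\in I}v_k(i)},\qquad\rho_k'=\frac{\sum_{i\in J'}v_k(i)}{\sum_{i\in I}v_k(i)}.
\]
Strict complementarity means $J=\emptyset$. By \eqref{eq:mass2}, $x_k$ and $v_k$ converge to $x^*$. Constants below may depend on the instance.

\medskip\noindent\textit{Step 1: The coordinates outside the support.} For $i\in I\cup J$, \eqref{eq:mass2} gives $a_k(g_k(i)-\lambda)=O(d_k)$. For $i\in J'$ the same quantity is eventually at least a positive multiple of $k$. So, for some $c>0$,
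\begin{equation}\label{eq:rho}
\rho_{k+1}=\rho_k(1+O(d_k)),\qquad\rho_k'=O(e^{-ck^2}).
\end{equation}

\medskip\noindent\textit{Step 2: Removing the slow part of the energy.} Let $\bar v_k$ be the restriction of $v_k$ to $I$, normalized to have sum one. Define
\[
F_k=\E(k)-\frac1\alpha\log(1+\rho_k+\rho_k')=K_k+\frac1\alpha\KL(x^*\|\bar v_k)\geqslant0,\qquad\eta_k=\rho_k^2+e^{-ck^2}.
\]
Since $x^*$ is positive on $I$, we have $\KL(x^*\|\bar v_k)=O(\norm{u_k}^2)$. Thus $F_k=O(d_{k-1}^2+d_k^2)$ by \eqref{eq:mass2}. By \eqref{eq:diss2} and \eqref{eq:rho},
\begin{equation}\label{eq:F}
F_{k+1}-F_k\leqslant-\frac{1-\ell}2d_k^2+O(\rho_kd_k+e^{-ck^2})\leqslant-\frac{1-\ell}4d_k^2+O(\eta_k).
\end{equation}
In particular $F_{k+1}=O(d_{k-1}^2+d_k^2+\eta_k)$. Adding \eqref{eq:F} for $k-1$ and $k$, we find $c'>0$ such that
\begin{equation}\label{eq:Fcontr}
(1+c')F_{k+1}\leqslant F_{k-1}+O(\eta_{k-1}+\eta_k).
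\end{equation}
If $J=\emptyset$, then $\eta_k=e^{-ck^2}$, so $F_k$ converges to zero linearly. As $K_k\leqslant F_k$, this proves (a).

\medskip\noindent\textit{Step 3: The size of the slow part.} Let $J\neq\emptyset$. Then $\rho_k>0$ and $\rho_{k+1}/\rho_k\to1$, so $\eta_k/\rho_k^2\to1$. Dividing \eqref{eq:Fcontr} by $\rho_{k+1}^2$ shows that $F_k=O(\rho_k^2)$. Then \eqref{eq:F} gives $d_k=O(\rho_k)$, and \eqref{eq:rho} gives $\rho_{k+1}\geqslant\rho_k-O(\rho_k^2)$. By Lemma \ref{lem:1}(b), $1/k=O(\rho_k)$.

Conversely, $v\mapsto\KL(x^*\|v)$ is Lipschitz near $x^*$, so \eqref{eq:order} holds with $\gamma=1$. By \eqref{eq:Erate}, $\rho_k=O(\E(k))=O(1/k)$. Hence $\rho_k\asymp1/k$, and
\[
f(y_k)-f(x^*)\leqslant F_k/A_k=O(k^{-4}).
\]

\medskip\noindent\textit{Step 4: The lower bound.} We have $x_k(i)\geqslant\frac2{k+2}v_k(i)$ for $i\in J$, so $k^{-2}=O(\norm{x_k-x^*})$. By \eqref{eq:opt}, $y_{k+1}$ minimizes $\inner{g_k+q_k,\cdot}$ on the simplex, and $g_k+q_k\to g^*$. Thus $y_k$ vanishes on $J'$ for large $k$, and \eqref{eq:rho} gives $\inner{g^*,x_k-y_{k+1}}=O(e^{-ck^2})$. Taking $x=x_k$ in \eqref{eq:opt},
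\[
r_k^2\leqslant\inner{g_k,x_k-y_{k+1}}\leqslant\ell\norm{x_k-x^*}r_k+O(e^{-ck^2}).
\]
Therefore
\[
\norm{y_{k+1}-x^*}\geqslant\norm{x_k-x^*}-r_k\geqslant(1-\ell)\norm{x_k-x^*}-O(e^{-ck^2/2}).
\]
Together with growth and Step 3, this proves (b). \qed

\subsection{The Proof of Theorem \ref{thm:7}}\label{app:7}
We keep $v_k=\nabla\varphi^*(z_k)$, $u_k=v_k-x^*$ and $w_k=z_k-z_{k+1}$. We now put
\[
A_k=Bk^{(p)},\qquad a_k=A_{k+1}-A_k=Bp(k+1)^{(p-1)},\qquad\tau_k=\frac{a_k}{A_{k+1}}=\frac p{k+p},
\]
\[
P_k=\frac kp(y_k-x^*),\qquad\xi_k=P_k+u_k=\frac{x_k-x^*}{\tau_k},
\]
\[
K_k=A_k[f(y_k)-f(x^*)],\qquad\E(k)=K_k+\Psi(z_k).
\]
Let $p'=p/(p-1)$. Then $a_k\tau_k^{p-1}=\lambda\theta_kM^{p-1}$, where
\[
\lambda=\frac{Bp^p}{M^{p-1}}\leqslant\sigma(p')^{p-1},\qquad
\theta_0\leqslant\theta_k=\frac{(k+1)^{(p-1)}}{(k+p)^{p-1}}\leqslant\left(1-\frac1{k+p}\right)^{p-1}.
\]
For Nesterov's method, all statements below concern $k\geqslant1$.

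\medskip\noindent\textit{Step 1: The dissipation.} Convexity at $y_{k+1}$ and \eqref{eq:step} give
\begin{align*}
K_{k+1}-K_k&\leqslant\inner{w_k,u_k}-A_{k+1}\inner{\nabla f(y_{k+1}),x_k-y_{k+1}}\\
&\leqslant\inner{w_k,u_k}-(\lambda\theta_k)^{-\frac1{p-1}}\norm{w_k}^{p'}.
\end{align*}
Put $c_0=\sigma^{-1/(p-1)}/p'$. By conjugacy, uniform convexity of $\varphi$ gives $D_{\varphi^*}(z_{k+1},z_k)\leqslant c_0\norm{w_k}^{p'}$; see \cite[Lemma 2]{yuan23}. Hence
\begin{equation}\label{eq:diss3}
\E(k)-\E(k+1)\geqslant c_0\left(1+\frac1{k+p}\right)\norm{w_k}^{p'}-D_{\varphi^*}(z_{k+1},z_k)\geqslant\frac{c_0\norm{w_k}^{p'}}{k+p}.
\end{equation}
So $\E$ is nonincreasing. It follows that $y_k\to x^*$ and that $v_k$ is bounded, and hence that $x_k\to x^*$.

\medskip\noindent\textit{Step 2: Estimates near the minimizer.} Near $x^*$, the quantities $\norm{y-x^*}^2$, $\norm{\nabla f(y)}^2$ and $f(y)-f(x^*)$ are comparable. Put $r=\norm{y_{k+1}-x_k}$. By \eqref{eq:step} and convexity, $f(y_{k+1})\leqslant f(x_k)$ and $\norm{\nabla f(y_{k+1})}\leqslant(r/M)^{p-1}$. So if $x_k$ is close to $x^*$, then $r$ is small and
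\[
\big|\,r-\norm{x_k-x^*}\big|\leqslant\norm{y_{k+1}-x^*}=O(r^{p-1}).
\]
Thus there are a neighborhood of $x^*$ and constants $\Lambda,c_1>0$, all independent of $k$ and $x_0$, with the following property. If $x_k$ lies in the neighborhood, then $\norm{y_{k+1}-x^*}\leqslant\Lambda\norm{x_k-x^*}^{p-1}$ and
\begin{equation}\label{eq:local}
\begin{gathered}
\norm{P_{k+1}}\leqslant\Lambda\norm{\xi_k}^{p-1},\qquad K_{k+1}=O(\norm{\xi_k}^{2p-2}),\\
c_1\norm{\xi_k}^{p-1}\leqslant\norm{w_k}\leqslant\lambda\theta_k\big(1+\Lambda\norm{x_k-x^*}^{p-2}\big)^{p-1}\norm{\xi_k}^{p-1}.
\end{gathered}
\end{equation}

\medskip\noindent\textit{Step 3: The upper bound.} By \eqref{eq:diss3} and \eqref{eq:local}, $\sum_k\norm{\xi_k}^p/(k+p)<\infty$. So $\norm{\xi_{k-1}}+\norm{\xi_k}\to0$ along a subsequence. Along it, $K_k\to0$ and $u_k=\xi_k-P_k\to0$, so that $\Psi(z_k)=D_\varphi(x^*,v_k)\to0$. By monotonicity, $\E(k)\to0$. Consequently $u_k\to0$, $z_k\to z^*=\nabla\varphi(x^*)$, $w_k\to0$ and $\xi_k\to0$.

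Since $x_0\neq x^*$, the Hessian of $\varphi$ is continuous and positive definite near $x^*$. For large $k$, therefore, $\Psi(z_k)$ is comparable to $\norm{u_k}^2$, and
\[
\norm{u_{k+1}-u_k}=O(\norm{w_k}),\qquad D_{\varphi^*}(z_{k+1},z_k)=O(\norm{w_k}^2).
\]
As $p'<2$, the first inequality in \eqref{eq:diss3} gives $\norm{\xi_k}^p=O(\E(k)-\E(k+1))$. Also $\E(k)=O(\norm{\xi_{k-1}}^2+\norm{\xi_k}^2)$ by \eqref{eq:local}. Lemma \ref{lem:1}(a) with $\theta=p/2$ gives $\E(k)=O(k^{-2/(p-2)})$. Thus $\norm{u_k}=O(k^{-1/(p-2)})$.

\medskip\noindent\textit{Step 4: The two alternatives.} For large $k$ we have
\begin{equation}\label{eq:cone}
\norm{P_{k+1}}+\norm{u_{k+1}-u_k}=O\big(\norm{P_k+u_k}^{p-1}\big).
\end{equation}
Suppose that $\norm{P_k}<\frac12\norm{u_k}$ for infinitely many $k$. Since $u_k\to0$ and $p-1>1$, \eqref{eq:cone} shows that for large $k$ this inequality passes from $k$ to $k+1$. So it holds for all large $k$, and
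\[
\norm{u_{k+1}}\geqslant\norm{u_k}-O(\norm{u_k}^{p-1}).
\]
Lemma \ref{lem:1}(b) and Step 3 give $\norm{\xi_k}\asymp\norm{u_k}\asymp k^{-1/(p-2)}$. Therefore
\[
\norm{\nabla f(y_{k+1})}=\frac{\norm{w_k}}{a_k}\asymp k^{-\frac{p-1}{p-2}-(p-1)}=k^{-\frac{(p-1)^2}{p-2}},
\]
which is (a). Otherwise $\norm{u_k}\leqslant2\norm{P_k}$ for all large $k$. Then $\norm{P_{k+1}}=O(\norm{P_k}^{p-1})$ and $P_k\to0$, which gives (b).

\medskip\noindent\textit{Step 5: The distance to $z^*$.} Let $R=\norm{x_0-x^*}$. We show that, in the three cases of the theorem, there is $\delta>0$ such that for all small $R$ and all $k$,
\begin{equation}\label{eq:short}
\norm{u_k}\leqslant R,\qquad\lambda\theta_k\norm{u_k}^{p-1}\leqslant(1-2\delta)\norm{z_k-z^*}.
\end{equation}
In this step we put the origin at $x_0$, and measure primal vectors, dual vectors and energies in units of $R$, $R^{p-1}$ and $R^p$. Then $z^*=x^*$ is a unit vector. For $z=\nabla\varphi(v)$, put $t=\norm v$, $T=t^{p-2}$ and $U=\norm{v-x^*}^2$. Direct expansion gives
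\begin{equation}\label{eq:geom}
\Psi(z)=\frac1p-\frac T2\left(1-U-\frac{p-2}pt^2\right),\qquad
\norm{z-z^*}^2=TU+(1-T)(1-t^p)\geqslant U-\frac{U^2}4.
\end{equation}
The last inequality is clear for $t\geqslant1$. For $t\leqslant1$ it follows from $1-t^p\geqslant1-T$.

In the first two cases, $\Psi(z_k)\leqslant\E(0)=1/p$. So $U\leqslant1$ and $\norm{z_k-z^*}\geqslant\frac{\sqrt3}2\norm{u_k}$. Moreover $\lambda\leqslant e/4$ if $p\geqslant4$, and $\lambda\leqslant27/32$ if $p=3$ and $B\leqslant\frac34B_3$. Both numbers are less than $\sqrt3/2$, so \eqref{eq:short} holds.

For Nesterov's method, $\lambda=9/8$ and $\theta_1=3/8$, so \eqref{eq:short} holds for $k=1$. The cubic Newton step is locally quadratic \cite{nesterovpolyak06}. In our units, $y_1-x^*$, $y_2-x^*$ and $K_2$ are therefore $O(R)$. By \eqref{eq:taylor} and $a_1=1/(2L)$,
\[
\norm{z_2-\frac9{32}x^*}\leqslant\frac9{64}+O(R).
\]
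On the ball with center $\frac9{32}x^*$ and radius $\frac9{64}$ we have $\frac9{64}\leqslant\norm z\leqslant\frac{27}{64}$ and $\inner{z,x^*}\geqslant\frac{\sqrt3}2\norm z$. Hence, on this ball,
\[
\Psi(z)=\frac13+\frac23\norm z^{3/2}-\inner{z,x^*}\leqslant\frac13-\frac9{64}\left(\frac{\sqrt3}2-\frac14\right)<\frac14.
\]
Thus $\Psi(z_k)\leqslant\E(2)\leqslant\frac14$ for $k\geqslant2$ and small $R$. By \eqref{eq:geom} and the inequality of arithmetic and geometric means,
\[
U\leqslant1-\frac{t^2}3-\frac1{6t}\leqslant1-16^{-1/3}<\frac58.
\]
Consequently $\lambda^2\norm{u_k}^4\leqslant\frac{\lambda^2U}{1-U/4}\norm{z_k-z^*}^2\leqslant\frac{15}{16}\norm{z_k-z^*}^2$. This proves \eqref{eq:short}.

\medskip\noindent\textit{Step 6: Starting near the minimizer.} Return to the original units. Choose $\varepsilon\in(0,\frac12)$ with $(1+2\varepsilon)^{p-1}(1-2\delta)\leqslant1-\delta$. We show by induction that, for small $R$,
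\[
u_k\neq0\qquad\text{and}\qquad\norm{P_k}\leqslant\varepsilon\norm{u_k}.
\]
This holds at the start, because $P_0=0$, and because $P_1=O(R^2)$ and $\norm{u_1}=R$ for Nesterov's method. Assume it for $k$. Then $\norm{x_k-x^*}\leqslant\norm{\xi_k}\leqslant(1+\varepsilon)\norm{u_k}\leqslant2R$. For small $R$, \eqref{eq:local} and \eqref{eq:short} give $\norm{w_k}\leqslant(1-\delta)\norm{z_k-z^*}$. By \eqref{eq:geom},
\[
\norm{z_{k+1}-z^*}\geqslant\delta\norm{z_k-z^*}\geqslant\frac{\sqrt3}2\delta R^{p-2}\norm{u_k}.
\]
On the ball of radius $R$ around $x^*$, the map $\nabla\varphi$ is $(p-1)(2R)^{p-2}$-Lipschitz. Hence $\norm{u_{k+1}}\geqslant\delta'\norm{u_k}$, where $\delta'>0$ depends only on $\delta$ and $p$. Finally,
\[
\norm{P_{k+1}}\leqslant2^{p-1}\Lambda R^{p-2}\norm{u_k}\leqslant\varepsilon\norm{u_{k+1}}
\]
for small $R$, uniformly in $k$. This completes the induction. By Step 4, alternative (a) holds. \qed

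\end{document}
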